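# Sampling-invariant random partition models for microclustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kingman's theorem derives exchangeable random partition models from a symmetry, but that symmetry excludes infinite clusters of sublinear growth. Di Benedetto, Caron and Teh obtained such clusters from a Poisson construction. We show that their construction also follows from a symmetry. With a power-law base measure, their partition is unchanged in distribution when items and whole clusters are deleted at random, at matched rates. Conversely, take a random partition of ℕ with infinitely many clusters, all infinite, that is invariant under one such deletion. We prove that it arises from their construction, extended to a general random mean measure, if and only if its first six items satisfy one linear equation. Together with a regular growth condition, the invariance and the equation characterize the mixtures of the original power-law models with a finite-mean Lévy measure. The equation is the equality case of an inequality that holds whenever a partition is a random subsample at every rate. The invariance also forces a sharp lower bound on the order of the largest cluster.

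## 1. Introduction

A random partition $\Pi=(\Pi_n)_{n\ge1}$ of $\mathbb N$ describes how a sequence of items is divided into clusters, $\Pi_n$ being the partition of the first $n$ items. We number the clusters in the order of their first items. We write $m_{n,j}$ for the size of cluster $j$ in $\Pi_n$, $K_n$ for the number of clusters, and $M_n=\max_j m_{n,j}$. Much of the appeal of exchangeable partitions as priors comes from Kingman's theorem [10], in which a symmetry of the observations determines the latent structure of the model.

The same theorem shows that each cluster of an exchangeable partition is a singleton or contains a positive fraction of the items. Miller et al. [13] argued that this is unsuitable for tasks such as entity resolution, and called for *microclustering* models. Di Benedetto, Caron and Teh [6] gave a class in which $m_{n,j}$ is of order $n^{1/(1+\xi)}$, for a parameter $\xi>0$. It rests on three choices. Items arrive as a Poisson process in a latent time. Each cluster has rate zero until a birth time and a constant rate afterwards. The rates and birth times are the atoms of a completely random measure. Without exchangeability, it is not clear why these choices should be preferred to others.

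The aim of this article is to derive all three from two properties of the observed partition. The first is invariance under the operation that keeps each item with probability $p$ and each cluster with probability $p^\xi$. The second is the equation $\Delta=0$, where
$$
\begin{aligned}
\Delta={}&\Pr(\Pi_6=134|256)+\Pr(\Pi_6=156|234)\\
&-\Pr(\Pi_6=136|245)-\Pr(\Pi_6=145|236)
\end{aligned}
\tag{1.1}
$$
and $134|256$ stands for $\{\{1,3,4\},\{2,5,6\}\}$. Exchangeable partitions have both properties with $\xi=0$. For $\xi>0$, and for partitions with infinitely many clusters, all infinite, we prove the following.

- The invariance forces a Poisson embedding and the inequality $\Delta\ge0$. It also forces $M_n$ to be of order at least $n^{1/(1+\xi)}$ in probability.
- Given the invariance, $\Delta=0$ forces the other two choices. Here the mean measure of the atoms may be random and inhomogeneous, and birth times may be negative or tied.
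- If in addition the clusters grow regularly at rate $n^{1/(1+\xi)}$, in the sense of (A3) below, the solutions are exactly the mixtures of the models of [6] with base measure $\xi\theta^{\xi-1}d\theta$ and a finite-mean Lévy measure.

Section 2 introduces the models and the sampling operations. Section 3 states the invariance and the representation theorems. Section 4 treats cluster sizes and the role of the six-item equation, and Section 5 discusses related work. The longer proofs are in the Appendix.

## 2. Background material

### 2.1. Triangular partitions

Let $E=(0,\infty)\times\mathbb R$. A *configuration* is a non-empty, finite or countable multiset $\Xi=\{(\omega_j,\vartheta_j)\}$ in $E$ such that
$$
F(t)=\sum_j\omega_j(t-\vartheta_j)_+<\infty\qquad\text{for all }t\in\mathbb R .
$$
We identify it with its counting measure, which is locally finite. Given a random configuration, let atom $j$ emit items according to a Poisson process of rate $\omega_j$ on $(\vartheta_j,\infty)$, independently of the other atoms. Number the items in order of time, and put two items in the same cluster when the same atom emitted them. A random partition with this law will be called *triangular*. All its clusters are infinite.

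The models of [6] are obtained when $\Xi$ is a Poisson process with mean measure $\rho(d\omega)\alpha(d\theta)$ and $\alpha$ is diffuse on $\mathbb R_+$. Then $\sum_j\omega_j\delta_{\vartheta_j}$ is a homogeneous completely random measure. For $\xi>0$ and $0<\int\min(1,\omega)\rho(d\omega)<\infty$, we write $\mathsf P_{\xi,\rho}$ for the law of the partition when the base measure is
$$
\alpha_\xi(d\theta)=\xi\theta^{\xi-1}\mathbf 1_{\theta>0}\,d\theta .
$$
More generally, $\Xi$ is a *Cox process* directed by a random locally finite measure $\nu$ if, given $\nu$, it is Poisson with mean measure $\nu$.

A *clock change* is a map $(\omega,\theta)\mapsto(\omega/a,a\theta+b)$ with $a>0$ and $b\in\mathbb R$. Applying it to $\Xi$ does not alter the law of the partition. Two random measures on $E$ are *equivalent* if they give the same probability to every measurable set of measures that is invariant under clock changes.

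### 2.2. Sampling items and clusters

For $p,q\in(0,1]$, mark each item of $\Pi$ with probability $p$ and each cluster with probability $q$, all independently. Keep the marked items of the marked clusters and renumber them in increasing order. Call the result $S_{p,q}\Pi$. When $q<1$ it is understood that $\Pi$ has infinitely many clusters. We have
$$
S_{p,q}S_{p',q'}\Pi\overset d=S_{pp',qq'}\Pi .
$$

**Definition 1.** A random partition $\Pi$ is *item-extendible* if for every $p\in(0,1]$ there is a random partition $\Pi'$ with $S_{p,1}\Pi'\overset d=\Pi$. It is *fully extendible* if for all $p,q\in(0,1]$ there is a $\Pi'$ with $S_{p,q}\Pi'\overset d=\Pi$.

These conditions say that the data could be a random sample from an arbitrarily larger population. If $S_{p,q}\Pi\overset d=\Pi$ for one pair $p,q\in(0,1)$, then $\Pi$ is fully extendible. Indeed, for any $p',q'$ and large $k$,
$$
\Pi\overset d=S_{p',q'}S_{p^k/p',\,q^k/q'}\Pi .\tag{2.1}
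$$

### 2.3. Time-varying paintboxes

A *paintbox* is an unordered, at most countable family of non-zero, non-decreasing functions $\Lambda_j$ on $\mathbb R_+$ that vanish at $0$ and have a $1$-Lipschitz sum. Put $\lambda_j=\Lambda_j'$. A random paintbox is viewed as a point process on the space of such functions.

Let $\tau_1<\tau_2<\cdots$ be a unit-rate Poisson process independent of the paintbox. Independently for each $i$, give item $i$ the colour $j$ with probability $\lambda_j(\tau_i)$, and make it a singleton with the remaining probability. Items of one colour form a cluster. Kingman's paintboxes are those with constant $\lambda_j$.

The colours occur as conditionally independent Poisson processes with cumulative means $\Lambda_j$. Hence all clusters are almost surely infinite if and only if, almost surely,
$$
\sum_j\Lambda_j(t)=t\ \text{ for all }t,\qquad \Lambda_j(\infty)=\infty\ \text{ for all }j.\tag{2.2}
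$$

## 3. Sampling-invariant random partitions

From now on, assumptions on the number and the sizes of the clusters are meant almost surely.

### 3.1. The invariance

**Proposition 2.** *If $\Pi$ has law $\mathsf P_{\xi,\rho}$, then $S_{p,p^\xi}\Pi\overset d=\Pi$ for every $p\in(0,1)$.*

*Proof.* Sampling the items replaces the atom $(\omega_j,\vartheta_j)$ by $(p\omega_j,\vartheta_j)$, and a clock change takes this to $(\omega_j,p\vartheta_j)$. These points form a Poisson process with mean measure $p^{-\xi}\rho\otimes\alpha_\xi$. Keeping each with probability $p^\xi$ restores the original mean measure. ∎

### 3.2. Representation theorems

The next three results account, in turn, for the three choices made in [6]. The first adapts to partitions an idea used for sequences by Starr, Vermesi and Wei [16].

**Proposition 3 (Poisson embedding).** *A random partition is item-extendible if and only if it has the law generated by a random paintbox. The law of the paintbox is unique.*

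At this stage the rates $\lambda_j$ are arbitrary random functions. One equation determines their form.

**Theorem 4 (Six items).** *Let $\Pi$ be item-extendible. Then $\Delta\ge0$. If all clusters of $\Pi$ are infinite, the following are equivalent:*

1. *$\Delta=0$;*
2. *for every $n$, $\Pr(\Pi_n=\pi)$ depends only on the first item and the size of each cluster of $\pi$;*
3. *$\Pi$ is triangular.*

*The random configuration in 3 is unique up to equivalence.*

**Theorem 5 (Complete randomness).** *Let $\Pi$ have infinitely many clusters, all infinite.*

1. *$\Pi$ is fully extendible with $\Delta=0$ if and only if it is triangular with a configuration that is a Cox process. The directing measure $\nu$ is unique up to equivalence.*
2. *Let $p,q\in(0,1)$. Then $S_{p,q}\Pi\overset d=\Pi$ and $\Delta=0$ if and only if $\Pi$ has such a representation with $\nu$ equivalent to $q\nu^{(p)}$, where $\nu^{(p)}$ is the image of $\nu$ under $(\omega,\theta)\mapsto(p\omega,\theta)$.*

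Neither theorem assumes moment conditions or growth rates.

### 3.3. The homogeneous models

Fix $\xi>0$ and consider the following assumptions.

- **(A1)** $S_{p,p^\xi}\Pi\overset d=\Pi$ for every $p\in(0,1)$.
- **(A2)** $\Delta=0$.
- **(A3)** Almost surely, the limit $w_j=\lim_n m_{n,j}/n^{1/(1+\xi)}$ exists in $(0,\infty)$ for every cluster $j$, and
$$
\mu_n=\frac1n\sum_j m_{n,j}\,\delta_{w_j}
$$
converges weakly to a random probability measure $\mu$ on $(0,\infty)$.

Here $\mu_n$ is the distribution of the growth constant of the cluster containing a uniformly chosen item. With $\xi=0$, all three assumptions hold for every exchangeable partition without singletons.

For a probability measure $\mu$ on $(0,\infty)$, put
$$
\rho_\mu(d\omega)=(1+\xi)\,\omega^{-1}\mu(d\omega).
$$

**Theorem 6.** *A random partition satisfies (A1–A3) if and only if its law is a mixture of the laws $\mathsf P_{\xi,\rho}$ with $\int\omega\,\rho(d\omega)<\infty$. In that case its conditional law given the limit $\mu$ in (A3) is $\mathsf P_{\xi,\rho_\mu}$.*

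As in Kingman's theorem, the mixing parameter is recovered from one realization. The proof also gives a limit theorem: if $\Pi$ is item-extendible and satisfies (A2–A3), then the law of $S_{p,p^\xi}\Pi$ converges to $\mathbb E\,\mathsf P_{\xi,\rho_\mu}$ as $p\to0$.

**Example 7.** No assumption follows from the other two.

(a) The deterministic configuration $\{(1,j^{1/\xi})\}_{j\ge1}$ satisfies (A2) and (A3). Its sampled version is almost surely not an image of it under a clock change. So (A1) fails, by the uniqueness in Theorem 4.

(b) Let the $\vartheta_j$ be Poisson with mean measure $\alpha_\xi$, and let cluster $j$ have rate $1$ on $(\vartheta_j,2\vartheta_j)$ and rate $2$ afterwards. The argument of Proposition 2 gives (A1), and the law of large numbers gives (A3). Formula (A.3) below gives $\Delta>0$.

(c) Take the atoms $(\vartheta_j,\vartheta_j)$, where the $\vartheta_j$ are Poisson with mean measure $\alpha_{2\xi}$. Then (A2) holds, and (A1) follows from the clock change with $a=\sqrt p$. Each cluster grows like $n^{1/(2+2\xi)}$, so (A3) fails. This model is covered by Theorem 5.

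## 4. Properties

### 4.1. Cluster sizes

The exponent $1/(1+\xi)$ is tied to the invariance alone. The case $\xi=0$ below recovers the obstruction to microclustering under exchangeability.

**Proposition 8.** *Let $\xi\ge0$. If $\Pi$ satisfies (A1) and has a cluster that is not a singleton, then the sequence $n^{1/(1+\xi)}/M_n$ is tight.*

*Proof.* Fix $k\ge16$ and $n>2k$, and put $p=(2k/n)^{1/(1+\xi)}$ and $q=p^\xi$. Condition on a value of $\Pi$ with $pM_n\le1/(4k)$, and apply $S_{p,q}$. The number of survivors among the first $n$ items has mean $2k$ and variance at most
$$
q\sum_j(pm_{n,j}+p^2m_{n,j}^2)\le2k(1+pM_n)\le4k .
$$
It is therefore less than $k$ with probability at most $1/4$. The expected number of pairs of these survivors that share a cluster is at most $qp^2nM_n/2\le1/4$. So, with probability at least $1/2$, the first $k$ items of the sample lie in distinct clusters. By (A1),
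$$
\Pr\left(M_n\le\frac{(n/2k)^{1/(1+\xi)}}{4k}\right)\le2\Pr(K_k=k),
$$
and the right side tends to $0$ as $k\to\infty$. ∎

For $\xi>0$ this order is attained by $\mathsf P_{\xi,\delta_1}$. In that model the number of items by time $t$ is asymptotic to $t^{1+\xi}/(1+\xi)$. The expected number of clusters larger than $2t$ at that time is at most $t^\xi\Pr(\mathrm{Poisson}(t)>2t)$, which tends to $0$.

### 4.2. The six-item equation

Exchangeability has a parallel characterization by four items, and (A2) can be expressed through a statistic of a single dataset.

**Proposition 9.** *Let $\Pi$ be item-extendible, with all clusters infinite.*

1. *$\Pr(\Pi_4=12|34)\ge\Pr(\Pi_4=14|23)$, with equality if and only if $\Pi$ is exchangeable.*
2. *Fix $n\ge6$. Let $D_n$ count the six-element subsets of $\{1,\dots,n\}$ on which $\Pi_n$ has one of the patterns in (1.1), with the signs used there. Then $\mathbb E D_n\ge0$, with equality if and only if $\Pi$ is triangular.*

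The number six in Theorem 4 cannot be lowered.

**Proposition 10.** *There is an item-extendible partition with all clusters infinite that is not triangular, but whose first five items have the same law as those of a triangular partition.*

One may also ask whether a different symmetry would lead to different models. For a word $c$, let $[c]$ be the partition of its positions by equal letters. An *exchange rule* is a pair of distinct words $u,v$ of equal length, each using exactly the letters $1,\dots,r$. We say that $\Pi$ *obeys* it if $\Pr(\Pi_N=[c])=\Pr(\Pi_N=[c'])$ whenever $c$ has length $N$ and $c'$ is obtained by overwriting with $v$ a subsequence of $c$ that reads $u$. Exchangeability is the rule $(12,21)$, and triangular partitions obey $(1212,1221)$.

**Proposition 11.** *Let $\Pi$ be item-extendible with all clusters infinite, and suppose that almost surely each $\Lambda_j$ is strictly increasing on $\{\Lambda_j>0\}$. Suppose that $\Pi$ obeys some exchange rule on $r$ letters. If $r>2$, assume also that almost surely at least $r$ of the $\Lambda_j(t)$ are positive for every $t>0$. Then $\Pi$ is triangular.*

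## 5. Discussion

Several natural weakenings of exchangeability produce no new partitions of $\mathbb N$. Invariance under the deletion of any fixed item implies exchangeability, and so does stationarity combined with Pitman's partial exchangeability [14]; see Gnedin [7]. The microclustering models of [2, 13] keep finite exchangeability and give up consistency in $n$. The invariance (A1) keeps consistency and allows sublinear growth, because deleting clusters compensates for deleting items. It is inspired by the role of $p$-sampling for sparse exchangeable graphs [4, 17].

The closest representation result is that of Starr, Vermesi and Wei [16]. They represent sequences in a compact space that are invariant under Bernoulli thinning as the ordered marks of a Cox process. They also formulate a conjecture on mass partitions that are invariant under random deletion of parts. They do not combine the two operations, and their directing measures need not have constant rates after birth. The last step in the proof of Theorem 5 uses Mecke's characterization of Cox processes [12]. It cannot be applied directly, since a partition determines its configuration only up to a clock change.

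For two deterministic colours, the inequality in Proposition 9(1) is a form of the one behind Lehmann's two-sample test [11]. That a few pattern probabilities can force a global structure is the principle of quasirandomness [5], developed for words over a finite alphabet in [8]. In Theorem 4 the number of colours may be infinite, their rates are random, and the equation forces an infinite-dimensional class of models.

The preferential attachment partitions of Bloem-Reddy and Orbanz [3] have probabilities that depend only on first items and sizes, so they satisfy $\Delta=0$. When their clusters are infinite, Theorem 4 shows that they are item-extendible exactly when they are triangular.

Theorems 4–6 identify the model only when all clusters are infinite, as in [6]. For item-extendible partitions with finite clusters, or with $\Delta>0$, the representation we obtain is that of Proposition 3.

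## Appendix A. Proofs of the main theorems

### Proof of Proposition 3

For a random paintbox, let $f_\pi(t_1,\dots,t_n)$ be the probability that $n$ items coloured at times $t_1,\dots,t_n$ form the partition $\pi$. For $l_1<\dots<l_n$,
$$
\Pr(\text{items }l_1,\dots,l_n\text{ form }\pi)=\mathbb E f_\pi(\tau_{l_1},\dots,\tau_{l_n}).\tag{A.1}
$$

*Sufficiency.* If $\Pi$ has paintbox $(\Lambda_j)$, let $\Pi'$ have paintbox $(\Lambda_j(p\,\cdot)/p)$. Thinning the arrival times with probability $p$ and multiplying them by $p$ gives a unit-rate Poisson process. Hence $S_{p,1}\Pi'\overset d=\Pi$.

*Necessity.* Take $p_k\to0$ and $\Pi^k$ with $S_{p_k,1}\Pi^k\overset d=\Pi$. Put $h_k=-\log(1-p_k)$. Say that two times $s,t>0$ are related if $\lceil s/h_k\rceil$ and $\lceil t/h_k\rceil$ lie in the same cluster of $\Pi^k$. Let $f^k_\pi(t_1,\dots,t_n)$ be the probability that this relation induces $\pi$ on $t_1,\dots,t_n$.

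A unit-rate Poisson process hits the intervals $((i-1)h_k,ih_k]$ independently, each with probability $p_k$. Its first $n$ points lie in distinct intervals with probability tending to one. Therefore
$$
\mathbb E f^k_\pi(\tau_1,\dots,\tau_n)\to\Pr(\Pi_n=\pi).\tag{A.2}
$$

Let $U=(U_i)$ be independent standard exponential variables, independent of $\Pi^k$, and let $R^k$ be the partition of $\mathbb N$ induced by the relation on the $U_i$. The space of partitions of $\mathbb N$ is compact, so along a subsequence $(U,R^k)$ converges in law to a pair $(U,R)$. Its law is invariant under simultaneous finite permutations of the indices.

Define $f_\pi(U_1,\dots,U_n)=\Pr(R_n=\pi\mid U_1,\dots,U_n)$. Then $\int gf^k_\pi\to\int gf_\pi$ for continuous $g$ with compact support. This extends to all integrable $g$, since $0\le f^k_\pi\le1$. By (A.2), $\Pr(\Pi_n=\pi)=\mathbb E f_\pi(\tau_1,\dots,\tau_n)$.

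Following Aldous [1], give the clusters of $R$ independent uniform labels, and let $Y_i$ be the label of item $i$. By de Finetti's theorem, the pairs $(U_i,Y_i)$ are conditionally i.i.d. with a random law $\eta$. Its first marginal is almost surely standard exponential. Let $y_j$ be the atoms of its second marginal, and set
$$
\Lambda_j(t)=\int_{(0,t]}e^s\,\eta(ds\times\{y_j\}).
$$
This is a paintbox. Given $\eta$ and $U$, the $Y_i$ are independent, and $Y_i=y_j$ with probability $\lambda_j(U_i)$. Almost surely there are no ties away from the $y_j$. So the $f_\pi$ are, almost everywhere, the functions associated with this paintbox, which therefore generates $\Pi$.

*Uniqueness.* By (A.1) and Lemma 13, the law of $\Pi$ determines every $f_\pi$ almost everywhere. It thus determines the law of $(U,R)$, where $R$ is obtained by colouring items at the times $U_i$. The infinite clusters $B_j$ of $R$ correspond exactly to the colours, and almost surely
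$$
\Lambda_j(t)=\lim_n\frac1n\sum_{i\le n,\ i\in B_j}e^{U_i}\mathbf 1_{U_i\le t}.
$$
The paintbox is therefore a measurable function of $(U,R)$. ∎

### Proof of Theorem 4

*Step 1: a sum of squares.* For a word $c=c_1\cdots c_n$ in the colours, put
$$
I_c(s,t)=\int_{s<t_1<\dots<t_n<t}\ \prod_{i=1}^n\lambda_{c_i}(t_i)\,dt_i .
$$
For distinct colours $x,y$, let $A_{xy}=I_{xy}-I_{yx}$. Splitting a product of integrals according to the order of the variables (the shuffle product [15]) gives
$$
I_{xy}^2=4I_{xxyy}+2I_{xyxy},\qquad
I_{xy}I_{yx}=2I_{xyyx}+2I_{yxxy}+I_{xyxy}+I_{yxyx}.
$$
Hence
$$
A_{xy}^2=4\,(I_{xxyy}+I_{yyxx}-I_{xyyx}-I_{yxxy}).
$$

The density of $(\tau_1,\dots,\tau_n)$ is $e^{-t_n}=\int_{t_n}^\infty e^{-t}dt$ on increasing vectors. So, if $c$ is a word in $x$ and $y$ that uses each at least twice,
$$
\Pr(\Pi_n=[c])=\mathbb E\sum_{x\ne y}\int_0^\infty e^{-t}I_c(0,t)\,dt ,
$$
where the sum is over ordered pairs of colours. The four partitions in (1.1) are given by $xy$ followed by $xxyy$, $yyxx$, $xyyx$ and $yxxy$, respectively. Also,
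$$
I_{xyc}(0,t)=\int_0^t I_c(s,t)\,\Lambda_x(s)\,d\Lambda_y(s).
$$
Adding the terms for $(x,y)$ and $(y,x)$, we obtain
$$
\Delta=\frac14\,\mathbb E\sum_{\{x,y\}}\int_0^\infty e^{-t}\int_0^tA_{xy}(s,t)^2\,d(\Lambda_x\Lambda_y)(s)\,dt\ \ge0 .\tag{A.3}
$$

*Step 2: the case of equality.* Put $b_j=\sup\{t:\Lambda_j(t)=0\}$. For a pair $x,y$, let $b=\max(b_x,b_y)$. Call the pair *aligned* if the points $(\Lambda_x(t),\Lambda_y(t))$, $t\ge b$, lie on a straight line.

The measure $d(\Lambda_x\Lambda_y)$ is carried by $[b,\infty)$, so an aligned pair contributes zero to (A.3). Conversely, suppose that a pair contributes zero. The point $b$ lies in the support of this measure and $A_{xy}$ is continuous, so $A_{xy}(b,t)=0$ for all $t>b$. With $X=\Lambda_x-\Lambda_x(b)$ and $Y=\Lambda_y-\Lambda_y(b)$, this says that $XY'=YX'$ almost everywhere on $(b,\infty)$. On that interval $X+Y>0$. The locally Lipschitz function $X/(X+Y)$ has zero derivative almost everywhere, so the pair is aligned.

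Thus $\Delta=0$ if and only if almost surely every pair is aligned.

*Step 3: 1 implies 3.* Fix a paintbox satisfying (2.2) in which all pairs are aligned, and choose a reference colour $1$. All $\Lambda_j$ are unbounded, so the lines have finite positive slopes. There are therefore unique $\omega_j>0$ and $\vartheta_j\in\mathbb R$ such that $\Lambda_j=\omega_j(\Lambda_1-\vartheta_j)$ for large $t$. Define
$$
G_j=\vartheta_j+\Lambda_j/\omega_j\qquad\text{on }[b_j,\infty).
$$
Any two of these functions are affinely related on their common domain. They are unbounded and agree for large $t$, so they agree on the whole common domain.

By (2.2), $\inf_jb_j=0$. The $G_j$ thus define one continuous non-decreasing function $G$ on $(0,\infty)$, with $G(t)\to\infty$. For $0<t<b_j$ we have $G(t)\le G(b_j)=\vartheta_j$. Consequently
$$
\Lambda_j(t)=\omega_j\,(G(t)-\vartheta_j)_+\qquad\text{for all }j\text{ and }t>0 .
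$$
Summing over $j$ gives $F(G(t))=t$. So $F$ is finite, $\{(\omega_j,\vartheta_j)\}$ is a configuration, and $G$ is strictly increasing. The map $G$ carries the arrivals of colour $j$ to a Poisson process of rate $\omega_j$ on $(\vartheta_j,\infty)$, and it preserves the order of all arrivals. The construction is measurable in the paintbox, so $\Pi$ is triangular.

*Step 4: 3 implies 2, and 2 implies 1.* If the clusters of $\pi$ have first items $a_1,\dots,a_k$ and sizes $m_1,\dots,m_k$, then
$$
\Pr(\Pi_n=\pi)=\mathbb E\sum_{j_1,\dots,j_k\text{ distinct}}\int_{t_1<\dots<t_n}e^{-F(t_n)}\prod_{i=1}^k\omega_{j_i}^{m_i}\mathbf 1_{\vartheta_{j_i}<t_{a_i}}\,dt_1\cdots dt_n .
$$
This proves 2. The four partitions in (1.1) have first items $1,2$ and sizes $3,3$, so 2 implies 1.

*Step 5: uniqueness.* For a configuration $\Xi$, let $t^*$ be the unique solution of $F(t^*)=1$. Among the finitely many atoms maximizing $\omega_j(t^*-\vartheta_j)_+$, take one with the largest $\omega_j$. This determines a point of $E$. Let $g_\Xi$ be the unique clock change sending that point to $(1,0)$. For every clock change $h$,
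$$
g_{h\Xi}=g_\Xi h^{-1}.\tag{A.4}
$$

The paintbox of $\Xi$ is given by $\Lambda_j(F(t))=\omega_j(t-\vartheta_j)_+$. Applied to it, Step 3 returns the image of $\Xi$ under a clock change. By (A.4), $g_\Xi\Xi$ is then a measurable function of the paintbox, so its law is determined by Proposition 3. It belongs to the same invariant sets as $\Xi$. ∎

### Proof of Theorem 5

*Sufficiency in part 1.* Let $\Xi$ be Cox, directed by $\nu$. A Cox process directed by $\nu/q$ is a thinning of the union of finitely many conditionally independent copies of $\Xi$, so it is again a configuration. Multiplying its weights by $1/p$ gives a partition $\Pi'$ with $S_{p,q}\Pi'\overset d=\Pi$. Theorem 4 gives $\Delta=0$.

*The populations are triangular.* Now let $\Pi$ be fully extendible with $\Delta=0$. For $k\ge2$, choose $\Pi^k$ with $S_{1,1/k}\Pi^k\overset d=\Pi$. Its law is unique by Lemma 14. If $S_{p,1/k}\Pi'\overset d=\Pi$, the same lemma gives $S_{p,1}\Pi'\overset d=\Pi^k$, so $\Pi^k$ is item-extendible. Its clusters are infinite, since a finite one would survive the sampling with probability $1/k$.

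In the paintbox of $\Pi^k$, keep each colour with probability $1/k$, and reparametrize time by the sum of the retained $\Lambda_j$. This gives a paintbox for $\Pi$, in which all pairs are aligned. The reparametrization does not change the planar curve traced by a retained pair. Each pair is retained with probability $k^{-2}$, independently of the paintbox. Hence all pairs for $\Pi^k$ are almost surely aligned, and $\Pi^k$ is triangular. Let $\Xi^k$ be a configuration for it.

*Fixing the clock.* Assign the atoms of $\Xi^k$ independently and uniformly to $k$ groups $\Xi^k_1,\dots,\Xi^k_k$. Each group is an infinite configuration that generates $\Pi$. We use the first group to fix the clock of the second, and put
$$
Z^k=g_{\Xi^k_1}\,\Xi^k_2 .
$$
This configuration also generates $\Pi$.

The union $\Xi^k_1+\Xi^k_2$ generates $S_{1,2/k}\Pi^k$, which has the law of $\Pi^2$ by Lemma 14. By Theorem 4, this union is equivalent to $\Xi^2$. Given the union, the two groups are formed by fair coin tosses. By (A.4), the resulting conditional law of $Z^k$ is unchanged when a clock change is applied to the union. So the law of $Z^k$ does not depend on $k$; write $Z$ for a configuration with this law.

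Given $\Xi^k_1$ and $\Xi^k_2+\dots+\Xi^k_k$, each atom of the latter belongs to $\Xi^k_2$ independently with probability $1/(k-1)$. Thus $Z$ has the law of a $1/(k-1)$-thinning of the point process
$$
g_{\Xi^k_1}(\Xi^k_2+\dots+\Xi^k_k).
$$
This holds for every $k$, so $Z$ is Cox by Lemma 12(a).

*Uniqueness.* Suppose that a Cox configuration directed by $\nu$ generates $\Pi$. Let $\Xi_1,\Xi_2$ be conditionally independent copies of it. They form a fair split of their union, which therefore generates $\Pi^2$. As above, $g_{\Xi_1}\Xi_2\overset d=Z$. This is a Cox process directed by $g_{\Xi_1}\nu$. By Lemma 12(b), the law of $\Pi$ determines the law of $g_{\Xi_1}\nu$, and this measure belongs to the same invariant sets as $\nu$.

*Part 2.* By (2.1), invariance implies full extendibility. If $\Pi$ corresponds to $\nu$, then $S_{p,q}\Pi$ corresponds to $q\nu^{(p)}$. Equivalent directing measures give the same partition law, because $\Pr(\Pi_n=\pi\mid\nu)$ is invariant under clock changes. The claim now follows from part 1. ∎

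### Proof of Theorem 6

*A reformulation of (A3).* Consider a triangular partition, and let $N(t)$ be the number of items by time $t$. Almost surely $N(t)\sim F(t)$, and the cluster of atom $j$ has size asymptotic to $\omega_jt$. The limits $w_j$ therefore exist in $(0,\infty)$ exactly when $F(t)/t^{1+\xi}$ has a limit in $(0,\infty)$. A clock change depending only on $\Xi$ makes that limit $1$. The growth constant of each cluster is then the weight of its atom.

With this normalization, put
$$
\widetilde\mu_t=\frac1{F(t)}\sum_j\omega_j(t-\vartheta_j)_+\,\delta_{\omega_j}.
$$
Given $\Xi$, the number of items by time $t$ from atoms of weight at most $x$ is a unit-rate Poisson process evaluated at $F(t)\widetilde\mu_t(0,x]\le F(t)$. Hence, almost surely, $\mu_{N(t)}(0,x]-\widetilde\mu_t(0,x]\to0$ for all rational $x$. So $\mu_n\to\mu$ if and only if $\widetilde\mu_t\to\mu$.

*The mixtures satisfy (A1–A3).* A clock change with $b=0$ turns $\rho\otimes\alpha_\xi$ into $\rho'\otimes\alpha_\xi$, where the mean of $\rho'$ is $a^{-1-\xi}$ times that of $\rho$. So every finite-mean model is $\mathsf P_{\xi,\rho_\mu}$ for some $\mu$. Assumptions (A1) and (A2) follow from Proposition 2 and Theorem 4.

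For $x\in(0,\infty]$, the sum of the weights $\omega_j\le x$ with $\vartheta_j\le t$ is a subordinator evaluated at $t^\xi$. Divided by $t^\xi$, it converges almost surely to $(1+\xi)\mu(0,x]$. Integrating in $t$ gives $F(t)\sim t^{1+\xi}$ and $\widetilde\mu_t\to\mu$. Thus (A3) holds, and its limit is the parameter $\mu$. All three assumptions pass to mixtures, and so does this identification of the parameter. This also proves the statement on the conditional law, once the converse is established.

*The converse.* Assume (A1–A3). By (2.1), $\Pi$ is item-extendible. By (A3), it has infinitely many clusters, all infinite. By Theorem 4, it is triangular. Normalize $\Xi$ as above and condition on it. Then $F(t)\sim t^{1+\xi}$ and $\widetilde\mu_t\to\mu$, where $\mu$ is a function of $\Xi$.

As in Proposition 2, $S_{p,p^\xi}\Pi$ is generated by a $p^\xi$-thinning $\Xi_p$ of $\{(\omega_j,p\vartheta_j)\}$. Its mean measure is
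$$
\nu_p=p^\xi\sum_j\delta_{(\omega_j,p\vartheta_j)} .
$$
Put $\nu_0=\rho_\mu\otimes\alpha_\xi$. For bounded continuous $\phi\ge0$ and $s\in\mathbb R$, as $p\to0$,
$$
\begin{aligned}
\int\phi(\omega)\,\omega(s-\theta)_+\,d\nu_p
&=p^{1+\xi}\sum_j\phi(\omega_j)\,\omega_j(s/p-\vartheta_j)_+\\
&\to s_+^{1+\xi}\int\phi\,d\mu
=\int\phi(\omega)\,\omega(s-\theta)_+\,d\nu_0 .
\end{aligned}
\tag{A.5}
$$
Every $\chi\in C_c^2(\mathbb R)$ satisfies $\chi(\theta)=\int\chi''(s)(s-\theta)_+ds$. The integrals in (A.5) are monotone in $s$, so dominated convergence gives
$$
\int\omega\phi(\omega)\chi(\theta)\,d\nu_p\to\int\omega\phi(\omega)\chi(\theta)\,d\nu_0 .
$$
Hence $\nu_p\to\nu_0$ vaguely on $E$. By Lemma 12(c), $\Xi_p$ converges in law to a Poisson process $\Xi_0$ with mean measure $\nu_0$.

It remains to pass from configurations to partitions. Fix a partition $\pi$ of $\{1,\dots,n\}$ and $\varepsilon>0$. Choose $s$ so that $\Xi_0$ emits at least $n$ items by time $s$ with probability greater than $1-\varepsilon$. Choose a compact rectangle $B\subset E$ with $\nu_0(\partial B)=0$ and
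$$
\int_{B^c}\omega(s-\theta)_+\,d\nu_0<\varepsilon .
$$
By vague convergence and (A.5) with $\phi=1$, the same bound holds for $\nu_p$ when $p$ is small. In both cases, the atoms outside $B$ emit an item by time $s$ with probability less than $\varepsilon$.

Let $H(\cdot)$ be the probability that the atoms of a configuration lying in $B$ emit at least $n$ items by time $s$, and that the first $n$ of these form $\pi$. For each number of atoms in $B$, it is a continuous function of their positions. Therefore $\mathbb E H(\Xi_p)\to\mathbb E H(\Xi_0)$, and
$$
\liminf_{p\to0}\Pr\big((S_{p,p^\xi}\Pi)_n=\pi\mid\Xi\big)\ge\mathbb E H(\Xi_0)-\varepsilon\ge\mathsf P_{\xi,\rho_\mu}(\Pi_n=\pi)-3\varepsilon .
$$
Let $\varepsilon\to0$. The probabilities on each side sum to one over the finitely many $\pi$, so they converge. Averaging over $\Xi$ shows that the law of $S_{p,p^\xi}\Pi$ tends to $\mathbb E\,\mathsf P_{\xi,\rho_\mu}$. By (A1), this is the law of $\Pi$. ∎

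### Proof of Proposition 9

Step 1 of the proof of Theorem 4 gives
$$
\Pr(\Pi_4=12|34)-\Pr(\Pi_4=14|23)=\frac14\,\mathbb E\sum_{\{x,y\}}\int_0^\infty e^{-t}A_{xy}(0,t)^2\,dt .
$$
If this vanishes, the argument of Step 2 shows that $\Lambda_x/(\Lambda_x+\Lambda_y)$ is constant where it is defined. All the $\Lambda_j$ are then proportional, and by (2.2) they are linear. So $\Pi$ is exchangeable. The converse is immediate.

For part 2, condition on $\tau_{n+1}=t$. The ordered times of a uniformly chosen six-element subset of the first $n$ items then have density $6!\,t^{-6}$. So $\mathbb E D_n$ is given by (A.3) with $e^{-t}$ replaced by $t^{n-6}e^{-t}/(n-6)!$. This weight is positive, so the case of equality is unchanged. ∎

### Proof of Proposition 10

Consider two-colour paintboxes with $\lambda_1=1-\lambda_2$, where $\lambda_2=0$ on $[0,b]$ and
$$
\lambda_2(b+t)=s+\varepsilon\phi(t)\in(0,1),\qquad t>0 .
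$$
Here $b>0$, $s\in(0,1)$, and $\phi\ne0$ is continuous with compact support. Such a paintbox is aligned exactly when $\varepsilon=0$. The law of $\Pi_5$ is a vector in $\mathbb R^{16}$, indexed by the partitions with at most two clusters. Let $C$ be the convex hull of the vectors with $\varepsilon=0$, let $V$ be their linear span, and let $D$ be the convex hull of those with $\varepsilon\ne0$.

We claim that $D$ meets $V$. Otherwise, separation in $\mathbb R^{16}/V$ gives a non-zero linear functional $\ell$ that vanishes on $V$ and is non-negative on $D$. Let $f(s_1,\dots,s_5)$ be the value of $\ell$ when item $i$ independently has colour 2 with probability $s_i$. This polynomial is affine in each variable. Let $f_m$ be obtained by setting its first $m$ variables to zero.

Conditioning on the number of items before time $b$, the value of $\ell$ at the paintbox above is
$$
\sum_{m=0}^4\frac{e^{-b}b^m}{m!}\,\mathbb E f_m\big(s+\varepsilon\phi(\tau_1),\dots,s+\varepsilon\phi(\tau_{5-m})\big)+\Pr(\tau_5\le b)\,f(0).
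$$
This is non-negative for small $\varepsilon$ of either sign and vanishes at $\varepsilon=0$, so its derivative vanishes there too. The six functions of $b$ are linearly independent, and so are the densities of $\tau_1,\dots,\tau_5$. Since $\phi$ is arbitrary, each $f_m$ vanishes together with its gradient at $(s,\dots,s)$, for every $s\in(0,1)$.

A polynomial
$$
h=a+\sum_i\beta_is_i+\sum_{i<j}c_{ij}s_is_j+d\,s_1s_2s_3
$$
in three variables with this property is zero. Indeed, its partial derivatives on the diagonal are $\beta_i+(c_{ij}+c_{ik})s+ds^2$, where $\{i,j,k\}=\{1,2,3\}$. These force all $\beta_i$, $c_{ij}$ and $d$ to vanish, and then $a=0$.

Thus $f_2=0$, so $f_1=s_2\,h(s_3,s_4,s_5)$, where $h$ has the same property. Hence $f_1=0$. But the values of $f_1$ on $\{0,1\}^4$ are the sixteen coordinates of $\ell$. This contradiction proves the claim.

Take $z\in D\cap V$. Its coordinates sum to one, so it lies in the affine hull of $C$. If $z_0$ is in the relative interior of $C$, then $(1-\delta)z_0+\delta z\in C$ for small $\delta>0$. The corresponding mixture of paintboxes has the five-item law of a triangular partition. It fails to be aligned with probability $\delta$, so it has $\Delta>0$. ∎

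### Proof of Proposition 11

Let $u,v$ have length $n$. Fix an interleaving of two words of length $n$, and fill each of the two with $u$ or $v$. This gives four words of length $2n$. Applying the rule and summing over the clusters of the remaining items shows that their patterns are equally likely at any positions $l_1<\dots<l_{2n}$. By (A.1) and Lemma 13, the four functions $f_\pi$ agree almost everywhere on increasing vectors. By (2.2), for each of these words $c$,
$$
f_{[c]}(t)=\mathbb E\sum_{\mathbf j}\prod_i\lambda_{j_{c_i}}(t_i),
$$
where $\mathbf j=(j_1,\dots,j_r)$ runs over tuples of distinct colours.

Let $J_1<\dots<J_n$ be disjoint bounded intervals with rational endpoints. Integrate the times of both words over $J_1\times\dots\times J_n$, splitting the domain according to the interleaving. Writing $\Lambda_j(J)$ for the increment over $J$, we obtain
$$
\mathbb E\sum_{\mathbf j}\left(\prod_{i=1}^n\Lambda_{j_{u_i}}(J_i)-\prod_{i=1}^n\Lambda_{j_{v_i}}(J_i)\right)^2=0 .
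$$
So, almost surely, the two products agree for all $\mathbf j$ and all such intervals.

Fix colours $x\ne y$ and times $\max(b_x,b_y)<s'<s<t$. Choose $k$ with $u_k\ne v_k$, and assign $x$ and $y$ to these two letters. Assign to the other letters further colours with $\Lambda_j(s')>0$. Place $J_1,\dots,J_{k-1}$ in $(s',s)$ and $J_{k+1},\dots,J_n$ after $t$. All factors with $i\ne k$ are positive. Hence there is $\gamma>0$ such that $\Lambda_x(J)=\gamma\Lambda_y(J)$ for all rational intervals $J\subset(s,t)$. Since $s$ and $t$ are arbitrary, the pair is aligned, and Theorem 4 applies. ∎

## Appendix B. Background on thinning and technical lemmas

A $q$-thinning of a point process keeps each point independently with probability $q$. The following facts are classical. Part (a) is due to Mecke [12], and all three can be found in [9].

**Lemma 12.** *For locally finite point processes on $E$:*

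(a) *A point process that is distributed as a $q$-thinning of some point process, for arbitrarily small $q>0$, is a Cox process.*

(b) *The law of a Cox process determines the law of its directing measure.*

(c) *If $q_k\to0$ and $\Xi_k$ are deterministic point measures with $q_k\Xi_k\to\nu$ vaguely, then the $q_k$-thinning of $\Xi_k$ converges in law to a Poisson process with mean measure $\nu$.*

**Lemma 13.** *Let $(T_l)$ be a random walk started at $0$, whose steps are standard exponential, or geometric on $\{1,2,\dots\}$ with parameter $q\in(0,1)$. Let $f$ be bounded and measurable, and suppose that $\mathbb E f(T_{l_1},\dots,T_{l_n})=0$ for all $1\le l_1<\dots<l_n$. Then $f$ vanishes at almost every increasing positive vector in the first case, and at every increasing vector of positive integers in the second.*

*Proof.* Write $f$ as a function $\widetilde f$ of the increments $x_1,\dots,x_n$. In the exponential case, the given expectations are non-zero multiples of all the Taylor coefficients at $(1,\dots,1)$ of the Laplace transform of $\widetilde f$. This transform is analytic on a product of right half-planes, so it vanishes identically.

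In the geometric case, they are non-zero multiples of the Taylor coefficients at $(1-q,\dots,1-q)$ of $\sum_x\widetilde f(x)\prod_iz_i^{x_i-1}$. This series is analytic on the open unit polydisc, so it also vanishes identically. ∎

**Lemma 14.** *If $\Pi$ has infinitely many clusters and $q\in(0,1)$, the law of $S_{1,q}\Pi$ determines the law of $\Pi$.*

*Proof.* For $i_1<\dots<i_n$, let $\Pi[i_1,\dots,i_n]$ be obtained by keeping only these clusters and renumbering their items. For a measurable set $B$, put $f(i_1,\dots,i_n)=\Pr(\Pi[i_1,\dots,i_n]\in B)$. The indices of the clusters kept by $S_{1,q}$ form a geometric random walk $(T_l)$ independent of $\Pi$. Hence
$$
\Pr\big((S_{1,q}\Pi)[l_1,\dots,l_n]\in B\big)=\mathbb E f(T_{l_1},\dots,T_{l_n}).
$$
By Lemma 13, these probabilities determine $f$, and so the law of $\Pi[1,\dots,n]$. That partition agrees with $\Pi$ on the first $n$ items. ∎
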